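# The Capacity of Robot-Guided Evacuation for Noisy Frictionless Crowds: A Three-Halves Law for Short-Range Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many people can a team of sign-carrying robots guide? We study this question in the frictionless social force model of Zheng et al., with smooth forces and independent Brownian noise in each person's velocity. Let $n$ robots with bounded overlap have range of order $n^{-1/2}$ and strength of order $n^\alpha$, where $0<\alpha\le1/2$. We prove that the critical crowd size is
$$N=n^{\min\{1+2\alpha,\,3/2\}+o(1)}.$$
Below this exponent, parked robots that turn their signs rapidly can make every person track an individually assigned path of moderate speed and bounded acceleration, with high probability and for any polynomial time. The controller observes nearby people exactly and needs no model of the social forces. Above this exponent, under any feedback and any robot motion, all but a vanishing fraction of the crowd leaves the environment or breaks a fixed speed limit within time $O(\log N)$. For robots of fixed range and strength, keeping a fixed fraction within these limits for that long requires at least order $\sqrt N$ robots.

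## I. Introduction

Robots are attractive as evacuation guides because one displayed arrow influences many people. The same feature limits them, since people standing together receive the same instruction even when they need different corrections. The size of the crowd that a team can handle is therefore a basic design quantity.

Macroscopic models treat the crowd as a density. Zheng, Yuan, Nayyar, Wagner, Zhu and Lin [1] derive a hydrodynamic model of sign-guided crowds and size the team by a coverage rule that does not involve the number of people. They remark that their approach extends to people driven by independent Wiener processes. Related work gives feasibility conditions on the mass of a continuum of leaders (see [2]). For certain noninteracting Liouville equations, unbounded controls can approximately produce every rearrangement of the initial density [3]. In all these models the number of people has already been sent to infinity.

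Microscopic models retain that number. Shared inputs have been used to regulate the mean and variance of a swarm [4]. For overdamped targets, Lama and di Bernardo [5] find numerically, and support by a dimensional argument, that their herding rule needs order $\sqrt N$ herders. This concerns one strategy and is not a bound on all strategies.

The closest precedent comes from accelerator physics. In van der Meer's stochastic cooling [6], [7], a shared actuator corrects each particle slightly while the corrections meant for other particles average out. That theory predicts limits set by bandwidth and by power, for linear feedback under mixing assumptions. Limits of feedback cooling in other settings appear in [8], [9]. The principle that feedback must carry information to remove entropy is due in this form to Touchette and Lloyd [10], and it also underlies data-rate theorems [11]. It does not directly answer our question, because the robots may observe everything and react arbitrarily fast.

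We add velocity noise to the model of [1] and obtain three results. Here $h$ is the range of a robot and $\kappa$ is its strength.

1. For small $h$ and $\kappa\ge h^{-\epsilon}$, a grid of order $h^{-2}$ robots can steer $h^\epsilon\min\{\kappa^2h^{-2},h^{-3}\}$ people along individually assigned paths (Theorem 1).
2. No strategy for $n$ robots with overlap $q$ keeps more than $O(1+qn\kappa^2)$ people inside the environment and below a speed limit for time $C\log N$ (Theorem 2).
3. If $q\kappa h=O(1)$, no strategy does so for more than $N^\epsilon h^{-3}$ people (Theorem 3).

All three statements hold with high probability. To our knowledge, matching exponents with a converse covering every feedback law were not previously known, for crowds or for stochastic cooling. The noise-free case is not addressed.

Section II states the model. Section III constructs and analyzes the controller. Section IV proves the two limits and deduces the capacity. Section V discusses implementation, and Section VI concludes.

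## II. Modeling of humans and robots

### A. Modeling of humans

The environment $\Omega\subset\mathbb R^2$ is bounded, open and convex. Person $j\le N$ has state $Z_j=(x_j,v_j)$ and obeys
$$dx_j=v_j\,dt,\qquad dv_j=E(x_j,t)\,dt+dW_j,\tag{1}$$
$$E(x,t)=-\frac1N\sum_k\nabla U(x-x_k(t))+G(x,t)+F(x,t).$$
The $W_j$ are independent planar Brownian motions, with intensity normalized by the choice of units. The social potential $U$ is an even Schwartz function, for example the potential of [1] rounded at the origin. The environmental force $G$ is deterministic and measurable in $t$. It is uniformly bounded, as is each of its spatial derivatives.

No boundary condition is imposed. Staying in $\Omega$ is part of the task, and smooth wall or obstacle forces may be included in $G$.

### B. Modeling of robots

Robot $i\le n$ has position $r_i$ and sign direction $\theta_i$. The navigation force is
$$F(x,t)=\kappa\sum_{i}K\Big(\frac{x-r_i(t)}h\Big)\mathbf e(\theta_i(t)),\qquad \mathbf e(\theta)=(\cos\theta,\sin\theta),\tag{2}$$
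where $h\le1$ and $K\ge0$ is smooth, nonzero and compactly supported in the open unit disc.

A *strategy* is any process $(r_i,\theta_i)_i$ that is progressively measurable in a filtration for which $(W_j)_j$ is a Brownian motion. This includes all position and direction controllers for the robots of [1]. Its *overlap* $q\le n$ is a deterministic bound on the number of robots in any disc of radius $h$.

### C. Problem formulation

Fix a speed limit $V>0$. A person is *calm up to time $T$* if $x_j(t)\in\Omega$ and $|v_j(t)|\le V$ for all $t\le T$. Let $\mathcal N(T)$ be the number of such people.

**Problem 1 (Capacity).** Given the robots, determine how many people they can keep calm and guide to prescribed destinations.

We write $S_t(x,v)=(x+tv,v)$ and $|(x,v)|_t=|(x/t,v)|$. Constants $c,C$ may depend on $\Omega,V,U,K$, the bounds on $G$, and the fixed parameters of a statement. They never depend on $N,n,h,\kappa$ or the strategy.

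## III. Control design

### A. Design philosophy

As in stochastic cooling, a robot displays a weighted sum of the corrections needed by the people near it. We choose weights of mean zero, so that a correction helps its intended recipient and acts as noise on everyone else.

Heuristically, about $Nh^2$ people share a robot, so the sum has size $\sqrt{Nh^2}$. This must be less than $\kappa$. Each person also meets about $Nh$ others per unit time and receives an impulse of order $h$ from each meeting. The resulting variance $Nh^3$ must be small. The main difficulty is to show that feedback does not destroy the independence behind these estimates.

### B. Design of position and direction controllers

The robots are parked at the points of $h\mathbb Z^2\cap\Omega$. Fix $\epsilon\in(0,1/2]$ and set
$$L=h^{-\epsilon/50},\qquad \tau=(Lh)^{2/3},\qquad t_0=\tau\lceil L^{-3}/\tau\rceil .$$
Choose a fixed integer $p$ with $L^{-p}\le h^{10}$. Choose a smooth function $\chi$, compactly supported in the unit disc, that is orthogonal to all polynomials of degree less than $p$ and has $\int\chi K=1$. This is possible because $K$ is not a polynomial on the disc.

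Let $\gamma_j$ be the path assigned to person $j$, and put
$$s_j=(v_j-\dot\gamma_j)+(x_j-\gamma_j).$$
Divide time into steps of length $\tau$. At the start of a step set $a_j=-Ls_j/|s_j|$. Set $a_j=0$ instead if $s_j=0$ or if the step lies in the *waiting period* $[0,t_0]$. With $t$ measured from the start of the step, define $\omega=2\cdot\mathbf 1_{[\tau/2,\tau]}$ and
$$\hat y_j(t)=x_j(t)-\int_0^t(t-s)F(x_j(s),s)\,ds,\qquad u_i(t)=\omega(t)\sum_ja_j\,\chi\Big(\frac{\hat y_j(t)-r_i}h\Big).\tag{3}$$

A sign cannot change its magnitude, so $u_i$ is realized by dithering. At short regular intervals the robot samples $u_i/\kappa$, projects it onto the unit disc, and writes it as the midpoint of two unit vectors. It displays each for half of the interval, turning quickly between them.

As long as $|\dot{\hat y}_j|\le V+1$ for all $j$, the signal $u_i$ is Lipschitz apart from one jump. We can therefore choose the interval and the turning time so that
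$$\sum_i\Big|\int_0^t\big(\kappa\mathbf e(\theta_i)-u_i\big)\,ds\Big|\le h^3\tag{4}$$
for as long as this speed bound and all the bounds $|u_i|\le\kappa$ hold. The angles $\theta_i$ are Lipschitz in time.

### C. Stability analysis

Fix $A\ge1$ and put $\beta=\epsilon/150$.

**Assumption 1.** Each $\gamma_j$ starts from the initial position and velocity of person $j$. It satisfies $|\dot\gamma_j|\le V/2$, $|\ddot\gamma_j|\le A$ and $\operatorname{dist}(\gamma_j,\Omega^c)\ge2h^\beta$.

**Assumption 2.** $\kappa\ge h^{-\epsilon}$ and $N\le h^\epsilon\min\{\kappa^2h^{-2},h^{-3}\}$.

The paths may cross or coincide.

**Theorem 1.** Under Assumptions 1 and 2, for all sufficiently small $h$, the controller above achieves
$$|x_j-\gamma_j|+|v_j-\dot\gamma_j|\le h^\beta\qquad\text{for all }j\le N,\ t\le h^{-A},$$
with probability at least $1-h^A$.

Write $\ell=\log(1/h)$. Call a quantity *negligible* if it is $O(h^k)$ for every $k$. Partition phase space into *cells* with side $\tau^{3/2}=Lh$ in position and $\tau^{1/2}$ in velocity. A state is *regular* if:

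- **(R1)** $|v_j|\le V$ and $\operatorname{dist}(x_j,\Omega^c)\ge h^\beta$ for every $j$.
- **(R2)** Each cell holds at most $B_1=L^{-16}\tau^{-1/2}$ people.
- **(R3)** For every $r\in\mathbb R^2$ and $t\in[0,\tau]$, at most $B_2=L^{-5}\min\{\kappa^2,h^{-1}\}$ people have $|x_j+tv_j-r|\le3L\tau^{3/2}$.

For steps in the waiting period, only (R1) is required.

**Lemma 1.** Start a step from a regular state, and write
$$Z_j(\tau)=S_\tau Z_j(0)+\xi_j+\Delta_j,\qquad \xi_j=\Big(\int_0^\tau W_j\,dt,\ W_j(\tau)\Big).$$
There is an event $\mathcal G$ with negligible complement on which, for all $j$ and $t\le\tau$,
$$|\Delta_j|_\tau\le CL^{-3}\sqrt\tau,\qquad |v_j(t)-v_j(0)|\le2\ell\sqrt\tau .$$
Moreover,
$$\big|\mathbb E[\Delta_j\mathbf 1_{\mathcal G}]-(\tau^2a_j/4,\ \tau a_j)\big|_\tau\le C\tau .$$

*Proof.* Here $x_k,v_k$ without an argument denote initial values. Condition on $\sup_{t\le\tau}|W_k|\le\ell\sqrt\tau$ for all $k$. This event has negligible complement, and conditioning on it preserves independence. The variables whose expectations we take are polynomially bounded in $1/h$, so negligible events do not affect the estimates. In the waiting period all $a_k$ vanish and only Step 5 is needed.

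*Step 1: independent virtual paths.* Let $\bar b_k(t)$ be the social and environmental force on person $k$ when everybody follows the line $x_k+tv_k$. Define
$$y_k(t)=x_k+tv_k+\int_0^t(t-s)\bar b_k\,ds+\int_0^tW_k\,ds .$$
These paths are independent and stay within $2L\tau^{3/2}$ of the lines. For $t\ge\tau/2$, the law of $y_k(t)$ is, up to a negligible error, an isotropic Gaussian with standard deviation at least $cLh$. Put
$$\Psi(x,y)=\sum_{r\in h\mathbb Z^2}K\Big(\frac{x-r}h\Big)\chi\Big(\frac{y-r}h\Big).$$
Then $|\nabla_x^m\Psi|\le Ch^{-m}$, and $\Psi=0$ for $|x-y|>2h$. The function $\Psi(y,y)$ is $h\mathbb Z^2$-periodic with mean one. Taylor expansion of the Gaussian density gives, for $t\ge\tau/2$,
$$\Big|\mathbb E\chi\Big(\frac{y_k(t)-r}h\Big)\Big|\le Ch^{10},\qquad \mathbb E\Psi(y_k(t),y_k(t))=1+O(1/L).\tag{5}$$

*Step 2: encounters.* Fix $j$ and set
$$f_k(t,w)=\omega(t)\,a_k\Psi(y_j(t)+w,y_k(t)),\qquad f=\sum_kf_k .$$
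For $|w|\le h$, the term $f_k$ vanishes outside the deterministic interval
$$I_k=\{t\in[0,\tau]:|x_k-x_j+t(v_k-v_j)|\le5L\tau^{3/2}\}.$$
Its length satisfies $d_k\le\min\{\tau,10L\tau^{3/2}/|v_k-v_j|\}$.

For $s\ge1$, the people with $I_k\neq\emptyset$ and $|v_k-v_j|\le s\sqrt\tau$ occupy at most $Cs^2$ velocity squares, with at most $CL^2s$ position squares for each. By (R2) there are at most $CB_1L^2s^3$ of them. Summing over dyadic $s\le C\tau^{-1/2}$ yields
$$\sum_kd_k^2\le CB_1L^4\tau^{3/2}=CL^{-12}\tau,\qquad \sum_kd_k^3\le CB_1L^5\tau^3\ell\le L^{-9}h\tau.\tag{6}$$

Let $\mathcal T(t,w)=\int_0^tf(s,w)\,ds$. Given $y_j$, the terms of $\nabla_w^m\mathcal T$ with $k\ne j$ are independent. They are bounded by $CLh^{-m}d_k$ and have means $O(Lh^{10-m})$. The term $k=j$ is $O(L\tau h^{-m})$. Hoeffding's inequality, (6) and a union bound over a polynomial grid show that, outside a negligible event,
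$$|\nabla_w^m\mathcal T(t,w)|\le L^{-3}\sqrt\tau\,h^{-m}\qquad(m\le2,\ t\le\tau,\ |w|\le h).\tag{7}$$

*Step 3: stability.* Assume (7), and consider
$$\dot w(t)=\int_0^tf(s,w(s))\,ds+\pi(t),\qquad w(0)=0,\qquad|\pi|\le L^{-3}\sqrt\tau.\tag{8}$$
As in the averaged-field method of [12], integration by parts gives
$$\dot w(t)=\mathcal T(t,w(t))-\int_0^t\nabla\mathcal T(s,w(s))\dot w(s)\,ds+\pi(t).$$
By (7), both $\tau|\nabla\mathcal T|$ and $\tau h|\nabla^2\mathcal T|$ are at most $L^{-2}$ while $|w|\le h$. A continuity argument gives
$$|\dot w|\le3L^{-3}\sqrt\tau,\qquad |w|\le3h/L^2 .$$
Subtracting the identities for two inputs $\pi,\pi'$ gives
$$\sup_{[0,t]}|\dot w-\dot w'|\le2\sup_{[0,t]}|\pi-\pi'|.\tag{9}$$

*Step 4: the mean.* Let $w^0$ solve (8) with $\pi=0$. For $k\ne j$, let $w^k$ solve the same equation with $f-f_k$ in place of $f$. The pair $(y_j,w^k)$ is independent of $y_k$.

The path $w^k$ also solves (8) with $\pi=-\int_0^t f_k(s,w^k)\,ds=O(L\tau)$. On the event (7) we thus have $|w^k|\le h$, so this input vanishes before $I_k$ and is at most $CLd_k$. By (9), $|w^0-w^k|\le CLd_k^2$ on $I_k$. Hence
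$$\sum_{k\ne j}\int_0^\tau|f_k(s,w^0)-f_k(s,w^k)|\,ds\le\frac{CL^2}h\sum_kd_k^3\le\tau .$$
By independence and (5), each $f_k(s,w^k)$ has mean $O(Lh^{10})$. The remaining term is $f_j(s,w^0)=\omega a_j(\Psi(y_j,y_j)+O(L^{-2}))$, whose mean is $\omega a_j+O(1)$. Therefore
$$\mathbb E\dot w^0(t)=a_j\int_0^t\omega\,ds+O(\tau).\tag{10}$$

*Step 5: the true motion.* Let $u_i^0$ be (3) with $y$ in place of $\hat y$. By (R3), at most $B_2$ of its terms can be nonzero at any given time. Hoeffding's inequality, (5) and a grid argument give $|u_i^0|\le L^2\sqrt{B_2}\le\kappa/2$ for all $i,t$, outside a negligible event. Let $\mathcal G$ be the event that this bound, the noise bound, and (7) for every $j$ all hold.

Put $w_k(t)=x_k(t)-y_k(t)$, and work up to the first time that some $|\dot w_k|$ reaches $h/\tau$. Until then everybody is within $3L\tau^{3/2}$ of their line. The true social and environmental forces thus differ from $\bar b_k$ by $O(L\tau^{3/2})$, so $|\hat y_k-y_k|\le CL\tau^{7/2}$. By (R3),
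$$|u_i-u_i^0|\le CL^2B_2\tau^{7/2}/h\le1 .$$
In particular, (4) holds. Integration by parts bounds the impulse caused by dithering by $Ch^3(1+\tau/h)\le\tau$.

It follows that $w_j$ solves (8) with $\pi=O(\tau)$. By Step 3 the stopping time is never reached, and $|\dot w_j-\dot w^0|\le C\tau$. Finally, $|\Delta_j-(w_j,\dot w_j)(\tau)|_\tau\le C\tau$. The lemma follows from Step 3 and (10). ∎

A step *fails* if it starts from an irregular state or if $\mathcal G$ does not occur. Define a modified chain $\tilde Z$ by setting $\Delta=0$ from the first failing step onward. It agrees with the true state up to the start of that step.

**Lemma 2.** Fix $m$ distinct people and a cell for each. At any step boundary at or after $t_0$, the probability that $\tilde Z$ places all of them in their cells is at most $C_m(L^{16}\tau^4)^m$.

*Proof.* Let $t_1=L\tau$. For a cell with center $z_c$, let $p_t(z)$ be the transition density of (1) with $E=0$, from $z$ to $S_{t_1}z_c$ in time $t$. It has the form
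$$p_t(z)=ct^{-4}\exp\big(-\|z-S_{t_1-t}z_c\|_t^2\big),$$
where $\|\cdot\|_t$ is a Euclidean norm uniformly equivalent to $t^{-1/2}|\cdot|_t$. Let $P_t$ be the product of these functions over the $m$ people. Then $\mathbb EP_t(S_\tau z+\xi)=P_{t+\tau}(z)$, and $P_{t_1}\ge c_mt_1^{-4m}$ on the product of the cells.

Let $t\ge t_1$. By Lemma 1, conditionally on the past,
$$\|\Delta\|_t\le CL^{-3}\sqrt{\tau/t},\qquad\|\mathbb E\Delta\|_t\le CL\tau/\sqrt t .$$
Also $\|\xi\|_t\le C\ell\sqrt{\tau/t}$ outside a negligible event.

If $S_\tau z$ is at distance more than $\ell$ from the center of $P_t$, the expected next value of $P_t$ is negligible. Otherwise, on the ball of radius $C\ell/\sqrt L$ around $S_\tau z$, the function $P_t$ varies by at most a factor of two. On that ball it also satisfies $\|\nabla P_t\|\le C\ell P_t$ and $\|\nabla^2P_t\|\le C\ell^2P_t$. Thus
$$P_t(S_\tau z+\xi+\Delta)-P_t(S_\tau z+\xi)=\nabla P_t(S_\tau z)\cdot\Delta+O\Big(\frac{\ell^3\tau}{L^3t}P_t(S_\tau z)\Big).$$
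In both cases, up to a negligible additive error,
$$\mathbb EP_t(S_\tau z+\xi+\Delta)\le\Big[1+C\ell^3\Big(\frac\tau{L^3t}+\frac{L\tau}{\sqrt t}\Big)\Big]P_{t+\tau}(z).$$
Iterate over the preceding $t_0/\tau$ steps. The relative errors sum to at most $C\ell^3(\ell L^{-3}+L\sqrt{t_0})=o(1)$. The final expectation of $P_{t_1}$ is therefore at most $C_mt_0^{-4m}$. Markov's inequality gives the bound $C_m(t_1/t_0)^{4m}$. ∎

*Proof of Theorem 1.* We first prove tracking up to the start of the first failing step. During the waiting period, $|s_j|\le1/L$ outside a negligible event.

Afterwards, on $\mathcal G$, the increment $\delta s_j$ over a step equals the velocity increment plus $O(\tau)$, and is at most $C\ell\sqrt\tau$. Use the inequality
$$|s+\delta s|-|s|\le\frac{s\cdot\delta s}{|s|}+\frac{|\delta s|^2}{2|s|}.$$
By Lemma 1, the increment of $|s_j|$, multiplied by $\mathbf 1_{\mathcal G}$, has conditional mean at most $-L\tau/2$ whenever $|s_j|\ge L^{-1/2}$. By Azuma's inequality, an excursion above this level that starts at a given step reaches $2L^{-1/2}$ after $r$ successful steps with probability at most
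$$\exp\Big(-\frac{c(L^{-1/2}+rL\tau)^2}{r\ell^2\tau}\Big)\le e^{-c\sqrt L/\ell^2}.$$
A union bound gives $|s_j|\le3L^{-1/2}$ throughout, outside a negligible event. Since $\frac d{dt}(x_j-\gamma_j)=-(x_j-\gamma_j)+s_j$, the tracking error is at most $9L^{-1/2}\le h^\beta$. In particular, (R1) does not cause the first failure.

Next, let $X$ count the people of $\tilde Z$ in a fixed union of $J$ cells. Lemma 2 and Markov's inequality for $\binom Xm$ give
$$\mathbb P\big(X\ge L\max\{1,NJL^{16}\tau^4\}\big)\le C_mL^{-m}.$$
For $J=1$, Assumption 2 makes the threshold at most $\max\{L,L^{-30}\tau^{-1/2}\}\le B_1$. Each set in (R3), restricted to $|v|\le V$, is covered by $J\le CL^2/\tau$ cells. The threshold is then at most $\max\{L,CL^{21}Nh^2\}\le B_2$. Polynomially many such unions suffice, by rounding $r$ and $t$.

Taking $m$ large, the probability that any step fails before time $h^{-A}$ is less than $h^A/2$. This proves the theorem. ∎

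## IV. Limits of all controllers

A force that depends only on position preserves phase-space volume, while noise spreads the crowd. Both proofs below turn this fact into a bound by replacing the realized force with a description that carries little information. The initial state is arbitrary.

### A. The limit set by strength

**Theorem 2.** There is a constant $C$ such that, for every strategy and every $N\ge2$,
$$\mathbb P\big(\mathcal N(C\log N)>C(1+qn\kappa^2)\big)\le1/N .$$

We use the following case of Borell's reverse hypercontractivity inequality [13]. If $\psi>0$ is bounded and $\xi,\xi'$ are independent standard Gaussian vectors, then
$$\mathbb E_{\xi'}\log\mathbb E_\xi\,\psi\Big(\frac{\xi+\xi'}{\sqrt2}\Big)\ge2\log\mathbb E\,\psi(\xi)^{1/2}.\tag{11}$$
Such inequalities were used for information-theoretic converses in [14].

*Proof. Step 1: a norm for the force.* Multiply $E$ by a fixed smooth cutoff equal to one near $\Omega$, and extend the result periodically from a large square. Call this field $\bar E$.

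Let $\Xi$ be the centered stationary periodic Gaussian vector field with independent components and Fourier variances proportional to
$$(1+|k|)^{-4}+h^2(1+h|k|)^{-4}.$$
Normalize it so that $\Xi(x)$ is standard Gaussian for each $x$. The normalizing factor is of order one, and $\Xi$ is almost surely continuous. Its Cameron–Martin norm satisfies
$$\|f\|_{\mathcal H}^2\le C\min\big\{\|f\|_{H^2}^2,\ h^{-2}\|f\|_2^2+h^2\|\nabla^2f\|_2^2\big\}.$$
By (2) and Cauchy–Schwarz, $\|\nabla^mF\|_2^2\le Cqn\kappa^2h^{2-2m}$. Hence $\|\bar E\|_{\mathcal H}^2$ and $\|E\|_\infty^2$ are at most $\Pi:=C(1+qn\kappa^2)$. We may assume $\Pi\le N$.

Fix a set of $M$ people and $T\ge1$. We claim that they are all calm up to time $T$ with probability at most
$$\exp(C\Pi T+CM\log N-cMT).\tag{12}$$
For $M=\lceil C'\Pi\rceil$ and $T=C'\log N$ with $C'$ large, this is at most $N^{-2M}$. A union bound over the at most $N^M$ sets then proves the theorem.

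*Step 2: discretization.* Divide $[1/N,T]$ into $k$ steps of length $\delta<1/N$, and put $T'=k\delta$. Let $E_l$ be the average of $\bar E$ over the interval of length $\delta$ preceding step $l$. Let $\sqrt\delta\,\xi_l^j$ be the increment of $W_j$ over step $l$. Starting from the true state at time $1/N$, define
$$z_{l+1}^j=S_\delta\big(x,\ v+\delta E_l(x)+\sqrt\delta\,\xi_l^j\big),\qquad(x,v)=z_l^j .$$
By Gronwall's inequality, this scheme converges uniformly to the path of each calm person as $\delta\to0$. It therefore suffices to prove (12), for small $\delta$, for the event $\mathcal A$ that the $M$ discrete paths stay within distance one of $\Omega\times\{|v|\le V\}$. Assume $\mathbb P(\mathcal A)>0$ and put $\Lambda=-\log\mathbb P(\mathcal A)$.

*Step 3: a noisy description.* Let $\Xi_l$ be independent copies of $\Xi$, independent of the controlled system, and put
$$Y_l=\sqrt{2\delta}\,E_l+\Xi_l .$$
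Let $\mathbb Q$ be the law under which the system is unchanged but the $Y_l$ are independent copies of $\Xi$, independent of it. The Cameron–Martin formula gives $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{2\Pi T}$. By Jensen and Cauchy–Schwarz, every positive random variable $X$ satisfies
$$\mathbb E[\log X\mid\mathcal A]\le2\log\mathbb EX^{1/2}+2\Lambda\le\log\mathbb E_{\mathbb Q}X+2\Pi T+2\Lambda.\tag{13}$$

Set $\lambda=\frac12(V+1)^{-2}$ and $g_k(z)=e^{-|z|^2}$. Define backward, using only the $Y_l$,
$$g_l(x,v)=\mathbb E_\xi\,g_{l+1}\Big(S_\delta\big(x,\ (1+\lambda\delta)v+\sqrt{\delta/2}\,(Y_l(x)+\xi)\big)\Big).$$
A change of variables gives $\int g_0=C(1+\lambda\delta)^{-2k}$. We have $0<g_l\le1$, and Jensen's inequality shows that the logarithms below are integrable.

For $(x,v)=z_l^j$, define
$$\psi_l^j(w)=g_{l+1}\Big(S_\delta\big(x,\ (1+\lambda\delta)v+\delta E_l(x)+\sqrt\delta\,w\big)\Big),$$
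together with $b_l^j=\lambda\sqrt\delta\,v$ and $c_l^j=\mathbb E_\xi\,\psi_l^j(\xi)^{1/2}$. Then
$$g_{l+1}(z_{l+1}^j)=\psi_l^j(\xi_l^j-b_l^j),\qquad g_l(z_l^j)=\mathbb E_\xi\,\psi_l^j\Big(\frac{\Xi_l(x)+\xi}{\sqrt2}\Big).$$
Under $\mathbb P$, the field $\Xi_l$ is independent of $(\mathcal A,z_l^j,\psi_l^j)$. Thus (11) gives
$$\mathbb E[\log g_l(z_l^j)\mid\mathcal A]\ge2\,\mathbb E[\log c_l^j\mid\mathcal A].\tag{14}$$

*Step 4: telescoping.* Consider
$$X_1=\prod_{l,j}\frac{\psi_l^j(\xi_l^j-b_l^j)^{1/2}}{c_l^j}\,e^{b_l^j\cdot\xi_l^j-|b_l^j|^2/2},\qquad X_2=\prod_{l,j}e^{-b_l^j\cdot\xi_l^j-|b_l^j|^2/2},\qquad X_3=\prod_jg_0(z_0^j)^{1/2}.$$
Conditioning on all the $Y_l$ and then integrating one step at a time gives $\mathbb E_{\mathbb Q}X_1=\mathbb E_{\mathbb Q}X_2=1$.

By Girsanov's theorem, the density of $(z_0^j)_j$ relative to its force-free law has second moment at most $e^{M\Pi/N}\le e^M$. The force-free law is a product of Gaussians with densities at most $CN^4$. By Cauchy–Schwarz,
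$$\mathbb E_{\mathbb Q}X_3\le\Big(CN^4\int g_0\Big)^{M/2}.$$
On the other hand, (14) telescopes to
$$\mathbb E[\log(X_1X_2X_3)\mid\mathcal A]\ge\mathbb E\Big[\tfrac12\sum_j\log g_k(z_k^j)-\sum_{l,j}|b_l^j|^2\ \Big|\ \mathcal A\Big]\ge-CM-\tfrac12\lambda MT'.$$
Applying (13) to each $X_i$ yields
$$6\Lambda\ge Mk\log(1+\lambda\delta)-\tfrac12\lambda MT'-6\Pi T-CM\log N .$$
Since $k\log(1+\lambda\delta)\to\lambda T'$ and $T'\ge T/2$, this proves (12). ∎

### B. The limit set by range

A force of order $1/h$ changes a person's kinetic energy by order one across a single robot's range. The next bound holds for all forces up to that size.

**Theorem 3.** Fix $C_0$. There is a constant $C$ such that, for every $\epsilon>0$, all sufficiently large $N$, and every strategy with $q\kappa h\le C_0$,
$$\mathbb P\big(\mathcal N(C\log N)>N^\epsilon h^{-3}\big)\le1/N .$$

*Proof.* We may assume $\epsilon<1$ and $N\ge h^{-3}$. In this proof set
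$$\vartheta=N^{-\epsilon/8},\qquad\tau=\vartheta h\ge N^{-1/2},\qquad\nu=\sqrt\tau .$$
Measure time and position in units of $\tau$. Then (1) becomes
$$dx=v\,ds,\qquad dv=\tilde E\,ds+\nu\,dW,\qquad|\nabla^m\tilde E|\le C_m\vartheta\quad(m\ge0).$$
Let $\mathcal D$ be a box of volume at most $C\tau^{-2}$ containing the unit neighborhood of the rescaled set $\Omega\times\{|v|\le V\}$.

*Step 1: a finite description.* For a field obeying these bounds on $0\le s\le1$, let $\Phi_s$ be its noise-free flow, which preserves volume. Define
$$J_s(z)=(D\Phi_s(z))^{-1}\begin{pmatrix}0\\I\end{pmatrix},\qquad\Sigma(z)=\int_0^1J_sJ_s^{\mathsf T}\,ds .$$
For the zero field, $\Sigma$ is a constant positive definite matrix $\Sigma_0$. By Gronwall's inequality, $\Phi_s^{\pm1}-S_{\pm s}$ and $\Sigma-\Sigma_0$ are $O(\vartheta)$ in every $C^m$ norm.

The unit ball of $C^m([0,1]^4)$ has a uniform $\eta$-net of log-cardinality at most $C_m\eta^{-4/m}$ [15]. Apply this on each unit cube of $\mathcal D$, with $m\ge128/\epsilon$. We obtain a list of $e^H$ fields obeying the same bounds, with
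$$H\le C\tau^{-2}N^{\epsilon/8},\tag{15}$$
whose pairs $(\Phi_1,\Sigma)$ approximate every possible pair within $N^{-4}$ on $\mathcal D$.

The *label* of step $l$ is the first entry that approximates the realized field in this sense. Write $(\hat\Phi_l,\hat\Sigma_l)$ for its pair, and put $\Gamma_l=\hat\Sigma_l+N^{-4}I$.

*Step 2: linearization.* Consider a person who starts step $l$ at $z=z_l^j$, and put $\bar z_s=\Phi_s^{-1}(Z_j(l+s))$. The map $\Phi_s^{-1}$ is adapted and absolutely continuous in $s$, so Itô's formula gives
$$d\bar z_s=\nu J_s(\bar z_s)\,dW_j+O(\vartheta\nu^2)\,ds .$$
The exponential martingale inequality first gives $|\bar z_s-z|\le C\nu\log N$. Applied again to $\int(J_s(\bar z_s)-J_s(z))\,dW_j$, it gives
$$\bar z_1=z+\nu\mathcal M_1^j+O(\vartheta\nu^2\log^2N),\qquad\mathcal M_s^j=\int_0^sJ_r(z)\,dW_j(r).$$
The exceptional probability is at most $Ce^{-c\log^2N}$. Note that $\langle\mathcal M^j\rangle_1=\Sigma(z)$.

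For $z\in\mathcal D$, take a fresh standard Gaussian $\xi^j$ and define
$$y_l^j=z+\nu\big(\mathcal M_1^j+(\Gamma_l(z)-\Sigma(z))^{1/2}\xi^j\big).$$
There is an event $\mathcal G$ of probability at least $1-1/(2N)$ on which, in each of the first $N$ steps, every calm person satisfies
$$y_l^j\in\mathcal D,\qquad z_{l+1}^j=\hat\Phi_l(y_l^j)+O(\vartheta\nu^2\log^2N).\tag{16}$$

*Step 3: feedback within a step.* Fix $M$ people who start the step in $\mathcal D$, and fix a label with matrix field $\Gamma$. Let $\varphi_\Gamma$ denote the centered Gaussian density with covariance $\Gamma$. For every $f\ge0$, conditionally on the past,
$$\mathbb E\Big[\mathbf 1_{\{\text{this label occurs}\}}\prod_jf(y_l^j)\Big]\le\prod_j\int f(y)\,\varphi_{\nu^2\Gamma(z_l^j)}(y-z_l^j)\,dy.\tag{17}$$

To see this, stop all the $\mathcal M^j$ at the infimum $\sigma$ of the times at which some inequality $\langle\mathcal M^j\rangle_s\le\Gamma(z_l^j)$ fails, with $\sigma=1$ if none fails. If the label occurs, then $\sigma=1$. The $\mathcal M^j$ are orthogonal, so for any vectors $\zeta_j$,
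$$\exp\sum_j\Big(i\zeta_j\cdot\mathcal M_s^j+\tfrac12\zeta_j^{\mathsf T}\langle\mathcal M^j\rangle_s\zeta_j\Big)$$
is a bounded martingale. Evaluating it at $\sigma$ shows that the vectors
$$\mathcal M_\sigma^j+\big(\Gamma(z_l^j)-\langle\mathcal M^j\rangle_\sigma\big)^{1/2}\xi^j$$
are independent Gaussians with covariances $\Gamma(z_l^j)$. This proves (17).

*Step 4: volume loss.* Fix the labels of steps $0,\dots,k$. Let $D(x,v)=(x,(1+\lambda\nu^2)v)$, where $\lambda$ is a small constant. Set $g_k=\mathbf 1_{\mathcal D}$ and
$$g_{l-1}(y)=\int\varphi_{\nu^2\Gamma_l(y')}\big(y'-D(\hat\Phi_{l-1}(y))\big)\,g_l(y')\,dy'.$$
Integrating first in $y$ gives $\int g_{l-1}=(1+\lambda\nu^2)^{-2}\int g_l$.

Suppose $z=D(\hat\Phi_{l-1}(y))+\nu b$ with $|b|\le1$. Cauchy–Schwarz gives
$$\int\varphi_{\nu^2\Gamma_l(z)}(y'-z)\,g_l(y')^{1/2}dy'\le\big(R(1)\,g_{l-1}(y)\big)^{1/2},\tag{18}$$
where
$$R(t)=\int\frac{\varphi_{\Gamma_l(z)}(w)^2}{\varphi_{\Gamma_l(z+t\nu w)}(w+tb)}\,dw .$$
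We have $R(0)=1$, and the substitution $w\mapsto-w$ shows that $R$ is even. Since $\Gamma_l-\Sigma_0=O(\vartheta)$ in $C^2$, the second $t$-derivative of the integrand is at most $C(|b|^2+\vartheta\nu^2)e^{-c|w|^2}$ in absolute value for $|t|\le1$. Hence
$$R(1)\le1+C(|b|^2+\vartheta\nu^2).$$
For a calm person, (16) gives $|b|\le C\nu(\lambda+\vartheta\log^2N)$. Choosing $\lambda$ small and then $N$ large, we obtain
$$(1+\lambda\nu^2)^{-2}R(1)\le e^{-\lambda\tau}.$$

Now apply (17) with $f=g_l^{1/2}$, followed by (18), successively for $l=k,\dots,1$. This is legitimate because the requirement $z_l^j\in\mathcal D$ and the bound on $b$ are determined at the start of step $l$. For $l=0$, the integral in (17) is at most $(C\nu^{-4}\int g_0)^{1/2}$, and $\nu^{-4}|\mathcal D|\le CN^2$. Summing over label sequences gives
$$\mathbb P\big(\mathcal G,\text{ and the }M\text{ people are calm for }k+1\text{ steps}\big)\le e^{(k+1)H}\big(CN^2e^{-\lambda\tau k}\big)^{M/2}.$$

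Take $M=\lceil N^\epsilon h^{-3}\rceil$ and $k=\lceil20\log N/(\lambda\tau)\rceil<N$. By (15), $H/\tau\le Ch^{-3}N^{\epsilon/2}=o(M)$, so the last bound is at most $N^{-3M}$. The elapsed physical time is $O(\log N)$. A union bound over the sets of $M$ people finishes the proof. ∎

### C. The capacity

**Corollary 1.** Fix $\alpha\in(0,1/2]$ and $s>0$. Let $\kappa=h^{-2\alpha}$ and $N=\lceil h^{-2s}\rceil$, and put
$$s_*=\min\{1+2\alpha,\ 3/2\}.$$
The following statements hold with probability tending to one as $h\to0$.

1. If $s<s_*$, then $n\asymp h^{-2}$ parked robots make everybody track any paths satisfying Assumption 1, for any fixed polynomial time and a sufficiently small $\beta>0$. In particular, everybody stays calm.
2. If $s>s_*$, then every strategy with $n=O(h^{-2})$ robots and bounded overlap has $\mathcal N(C\log N)=o(N)$.

*Proof.* If $s<s_*$, Assumption 2 holds for small $\epsilon$ and Theorem 1 applies. If $s>1+2\alpha$, use Theorem 2. If $s>3/2$, use Theorem 3 with small $\epsilon$. ∎

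Part 1 includes evacuation to a target density. Suppose that the crowd starts at rest, and that its positions and a target probability density $\rho_*$ are supported in a fixed compact subset of $\Omega$. Choose destinations whose empirical measures converge to $\rho_*$, and assign straight paths with a common smooth speed profile. After a time independent of $N$, the crowd is within $o(1)$ of $\rho_*$ in Wasserstein distance and all speeds are $o(1)$. This persists until time $h^{-A}$.

**Corollary 2.** For fixed $\kappa$ and large $N$, keeping a fixed positive fraction of the crowd calm up to time $C\log N$ with probability at least $1/2$ requires $n\ge c\sqrt N$. With bounded overlap it requires $n\ge cN$. Here $C$ is the constant of Theorem 2, and $c$ also depends on $\kappa$, the fraction and, in the second case, the overlap bound.

*Proof.* Apply Theorem 2 with $q=n$ or $q=O(1)$. ∎

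Thus, once velocity noise is added, a team sized only by the coverage rule of [1] cannot keep arbitrarily large crowds calm.

## V. Implementation

The controller (3) uses neither $U$ nor $G$. After the paths are assigned, a robot needs only data from the current step, concerning people and robots within distance $O(\tau)$ of it. No density estimate or communication center is required.

The construction is asymptotic. It assumes exact observations and rapidly turning signs, and the exponent $\beta$ has not been optimized. The limits in Section IV need neither idealization, and so also apply to slower or less informed robots.

The model has point-like people, smooth forces and no friction. Strong friction removes phase-space volume, and the proofs in Section IV do not cover it. Sharpness is proved in the regime of Corollary 1. For a fixed kernel, Corollary 2 gives only a necessary condition.

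## VI. Conclusion

For a noisy frictionless crowd guided by smooth signs with bounded overlap, range of order $n^{-1/2}$ and strength of order $n^\alpha$, $0<\alpha\le1/2$, the capacity exponent is $\min\{1+2\alpha,3/2\}$. Below it, the robots can steer every person separately even though the crowd far outnumbers them. Above it, no strategy keeps more than a vanishing fraction calm beyond a logarithmic time. The sharp exponents for fixed kernels with abrupt edges, and for crowds with strong friction, remain open.

## References

[1] T. Zheng, Z. Yuan, M. Nayyar, A. R. Wagner, M. Zhu, and H. Lin, "Multi-robot-guided crowd evacuation: Two-scale modeling and control," arXiv:2302.14752.

[2] M. di Bernardo, "Multi-scale control of large agent populations: From density dynamics to individual actuation," arXiv:2603.15160.

[3] B. Kazandjian, E. Pozzoli, and M. Sigalotti, "Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations," arXiv:2509.24960.

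[4] S. Shahrokhi et al., "Steering a particle swarm using global inputs and swarm statistics," arXiv:1706.02162.

[5] A. Lama and M. di Bernardo, "Shepherding control and herdability in complex multiagent systems," arXiv:2307.16797.

[6] S. van der Meer, "Stochastic cooling and the accumulation of antiprotons," *Rev. Mod. Phys.*, vol. 57, 1985.

[7] D. Möhl, G. Petrucci, L. Thorndahl, and S. van der Meer, "Physics and technique of stochastic cooling," *Phys. Rep.*, vol. 58, 1980.

[8] Z. Mehdi, S. A. Haine, J. J. Hope, and S. S. Szigeti, "Fundamental limits of feedback cooling ultracold atomic gases," arXiv:2306.09846.

[9] "Precision and cost of feedback cooling," arXiv:2508.12875.

[10] H. Touchette and S. Lloyd, "Information-theoretic limits of control," *Phys. Rev. Lett.*, vol. 84, 2000.

[11] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

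[12] R. Catellier and M. Gubinelli, "Averaging along irregular curves and regularisation of ODEs," *Stochastic Process. Appl.*, vol. 126, 2016.

[13] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[14] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, 2020.

[15] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.
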